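\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cx}{\mathsf{x}}
\newcommand{\cy}{\mathsf{y}}
\newcommand{\cm}{\mathsf{m}}
\newcommand{\cz}{\mathsf{z}}
\newcommand{\act}[1]{\langle #1\rangle}

\title{On Extrapolating Clocked Counter Machines\\ beyond Presburger Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

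\begin{abstract}
The closure of an arithmetic relation can be sought with specific
techniques, which accelerate loops and typically return a Presburger
formula, or with the generic technique of Legay and Wolper, which writes
integers in a base $r$ and extrapolates the powers of a transducer. We
determine how far the generic technique goes on counter machines with zero
tests that carry a clock, i.e., a variable that grows by one whenever the
machine moves or waits. Every preorder on $\nats^d$ that is regular in base
$r$ is the reachability relation, at one control state and with empty
auxiliary counters, of a nondeterministic machine with $2d+2$ counters whose
entire clocked closure is computed and certified by extrapolation. No other
relation arises in this way. Two counters already give a closure outside
Presburger arithmetic. On a clocked deterministic machine, in contrast,
extrapolation succeeds exactly when the machine is flattable, and then the
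closure is Presburger. Both results use a completeness theorem: on a clocked
finite-word transducer, extrapolation succeeds if and only if the closure is
regular. Throughout, the sampling points and the two parameters of the
preciseness test may depend on the transducer.
\end{abstract}

\section{Introduction}

A program over integer variables is summarized by the reflexive transitive
closure of its transition relation. The best understood way of computing
this closure is to accelerate loops of a particular form and to compose the
results~\cite{CJ98,FL02,BFLS05,BIK10}. What one obtains is a formula of
Presburger arithmetic. Another way is to write the integers in some base
$r$, to view the transition relation as a transducer, and to apply a generic
technique of regular model checking~\cite{BJNT00,Tou01}. Legay and
Wolper~\cite{LW08}, continuing their work with Boigelot~\cite{BLW03},
designed such a technique with arithmetic in mind. It samples the powers of
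the transducer, detects a piece of automaton that is added from one sample
to the next, and closes this piece into a loop. Two tests then certify that
the result is the closure. Their stated motive was to handle relations,
notably disjunctive ones, to which the specific techniques do not apply.

This paper asks how much can be gained in this way. The output of the
generic technique is a preorder recognized by a finite automaton, and many
such preorders are not Presburger. It is however not clear that the
iteration of linear instructions can lead the technique to any of them. The
obvious candidate is the doubling relation $(x,2x)$, whose closure is
described as regular at the end of \cite[Section~9]{LW08}. The set of
numbers reachable from $1$ is indeed regular in base $2$, but the closure is
not: it contains the word $(0,1)(0,0)^i(0,1)(1,0)(0,0)^j(1,0)$ only when
$i=j$. This illustrates the difficulty. A machine gets at the digits of a
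number by multiplying or dividing repeatedly, and its closure must describe
these loops from \emph{every} configuration, including those that no
intended execution visits. From such configurations the loops shift
arbitrary numbers by arbitrarily many digits, which no finite automaton can
follow.

We study the question for counter machines with zero tests to which a
\emph{clock} has been added. The clock grows by one when the machine takes a
step or waits. Adding a step count is also proposed in
\cite[Section~9]{LW08}, with the warning that it may destroy regularity. Our
first result is that this is the only obstacle. If a clocked finite-word
transducer has a regular closure, then three suitable samples exhibit an
increment, their extrapolation is the closure, and both tests are passed.
The sampling points, as well as the arity and the synchronization bound of
the preciseness test, depend on the transducer. The problem thus becomes one
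about machines: when can a finite automaton compute the length of a shortest
run between two arbitrary configurations?

Our main result is a construction showing that the generic technique then
reaches its theoretical limit. Every preorder on $\nats^d$ that is regular
in base $r$ is the reachability relation, at one control state and with
empty auxiliary counters, of a machine with $2d+2$ counters on whose clocked
transducer extrapolation succeeds. The machine has a multiplying loop and a
dividing loop, and we arrange that \emph{each provides a shortcut for the
other} on all numbers that are not powers of $r$. The offending shifts are
still executed, but never by a shortest run, and they leave no trace in the
closure. With $d=0$ we get a two-counter machine that extrapolation handles
in base $r$, but in no multiplicatively independent base, and that has a
safety property which no Presburger inductive invariant proves.

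The shortcuts rely on nondeterminism, and we prove that this cannot be
avoided. If the distances of a deterministic counter machine are regular in
some base, then the machine is flattable: a fixed finite sequence of loops
accounts for its whole reachability relation. On clocked deterministic
machines, extrapolation and flat acceleration therefore have the same scope.

\medskip\noindent
{\bf Structure of the paper.} Section~\ref{sec-background} fixes notation
and recalls the extrapolation procedure. Section~\ref{sec-machines} defines
counter machines and clocks. Section~\ref{sec-complete} proves the
completeness theorem, Section~\ref{sec-beyond} gives the construction, and
Section~\ref{sec-det} treats deterministic machines. Earlier work and open
questions are discussed in Sections~\ref{sec-comparison}
and~\ref{sec-conclusion}.

\section{Background on Automata and Arithmetic}
\label{sec-background}

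\subsection{Words and Languages}

The \emph{residual} of a language $L$ by a word $u$ is
$u^{-1}L=\{v\mid uv\in L\}$. We identify the states of the minimal
deterministic automaton of $L$ with the nonempty residuals of $L$.

A language is \emph{bounded} if it is included in $w_1^*\cdots w_k^*$ for
some words $w_i$. Finite unions and products of bounded languages are
bounded, and so is the set of factors of a bounded language. A \emph{scheme}
is an expression $u_0w_1^*u_1\cdots w_k^*u_k$. Every bounded regular
language is a finite union of schemes~\cite{GS66b}.

\subsection{Sets of Integer Vectors}

A subset of $\nats^e$ is \emph{Presburger} if it is first-order definable in
$(\nats,+)$. Equivalently, it is a finite union of \emph{linear sets}
$b+\nats p_1+\dots+\nats p_k$, where the base $b$ and the periods $p_i$ are
in $\nats^e$~\cite{GS66a}. The Presburger subsets of $\nats$ are the
ultimately periodic ones. We use Parikh's theorem~\cite{Par66} in the
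following form: if the transitions of a finite automaton carry vectors of
natural numbers, the sums along the paths between two given states form a
Presburger set.

Let $r\ge2$. A vector of $\nats^e$ is encoded by words over
$\{0,\dots,r-1\}^e$, most significant digit first, with any number of
leading zeros. A set is \emph{$r$-regular} if the encodings of its elements
form a regular language. The $r$-regular sets include the Presburger sets
and are closed under first-order definitions~\cite{BHMV94}. By Cobham's
theorem~\cite{Cob69}, a subset of $\nats$ that is regular in two
multiplicatively independent bases is ultimately periodic. For
$x\in\nats^d$, we write $|x|$ for the sum of the entries of $x$.

\subsection{Transducers and their Extrapolation}

A \emph{transducer} is a finite-word automaton over an alphabet $\Sigma^2$,
and defines a relation between words of equal length. We use the same name
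for a transducer, its language and its relation. The powers of $T$ under
composition are written $T^n$, and $T^*$ is their union. All the transducers
to be iterated are reflexive. The following notions are those of
\cite[Sections~7--9]{LW08}.

Two states of two minimal automata $A$ and $A'$ are \emph{forward
equivalent} if they accept the same words, and \emph{backward equivalent} if
they are reached by the same words. The automaton $A'$ is
\emph{incrementally larger} than $A$ if each state of $A$ has a forward or a
backward equivalent in $A'$. The \emph{head} of $A'$ then consists of the
backward equivalents of those states of $A$ that have no forward equivalent.
Its \emph{tail} consists of its other states that have a forward equivalent
in $A$, and the remaining states form its \emph{increment}.

A sequence $A_0,A_1,\dots$ of minimal automata is \emph{incrementally
growing} if each member is incrementally larger than the previous one, and
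backward equivalence maps the increment of $A_i$ onto that of $A_{i+1}$. The
automaton $A_k$ then contains $k$ isomorphic increments: its own, numbered
$0$, and those inherited from $A_{k-1},\dots,A_1$, numbered $1,\dots,k-1$.

\begin{definition}
The \emph{extrapolation} of an incrementally growing sequence
$A_0,\dots,A_k$ is the automaton $C$, with one counter, obtained from $A_k$
as follows. For each transition from the head or from increment $0$ to a
state of an increment $j\ge1$, and for each $l<j$, one adds a transition
with the same origin and label to the corresponding state of increment $l$.
This transition adds $j-l$ to the counter. The counter starts at $0$ and is
left unchanged by the transitions of $A_k$.
\end{definition}

\begin{definition}
\label{def-tests}
The extrapolation $C$ passes the \emph{safety test} if
$C\circ C\subseteq C$. It passes the \emph{preciseness test} with
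\emph{arity} $n$ and \emph{synchronization bound} $M$ if the following holds
for every accepting run $\rho$ on a pair $(u,v)$ whose final counter value
$c$ is positive. There are words $u=u_0,u_1,\dots,u_n=v$ and accepting runs
$\rho_t$ on $(u_{t-1},u_t)$ such that each $\rho_t$ ends with a counter
value smaller than $c$, and the counters of $\rho$ and $\rho_t$ differ by at
most $M$ at every position.
\end{definition}

The preciseness test is the one implemented after
\cite[Theorem~9.5]{LW08}, with the arbitrary arity allowed by
\cite[Example~9.6]{LW08}. Synchronization is measured there on subruns,
which changes $M$ by at most a factor of two.

\begin{definition}
Extrapolation \emph{succeeds} on $T$ if there are $1\le s_0<\dots<s_k$ such
that the minimal automata of $T^{s_0},\dots,T^{s_k}$ form an incrementally
growing sequence whose extrapolation passes the safety test, and passes the
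preciseness test for some $n$ and $M$.
\end{definition}

In this case the extrapolation accepts exactly $T^*$. Indeed, the safety
test gives $T^*\subseteq C$, and the preciseness test gives
$C\subseteq T^*$ by induction on the counter value.

\section{Counter Machines}
\label{sec-machines}

\subsection{Definitions}

\begin{definition}
An \emph{action} on $e$ counters is a pair $(v,Z)$ with $v\in\ints^e$ and
$Z\subseteq\{1,\dots,e\}$. A \emph{counter machine} $\M$ is a finite graph
whose vertices are called \emph{control states} and whose edges, called
\emph{transitions}, are labeled by actions. A \emph{configuration} is a pair
$(s,x)$ of a control state and a vector $x\in\nats^e$. A transition from $s$
to $s'$ labeled by $(v,Z)$ leads from $(s,x)$ to $(s',x+v)$, provided that
$x+v\in\nats^e$ and that $(x+v)_i=0$ for all $i\in Z$. We say that it
\emph{tests} the counters in $Z$. The machine is \emph{deterministic} if at
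most one transition is enabled in each configuration.
\end{definition}

The instructions of Minsky machines are special cases. Control states are
numbered, so that configurations are integer vectors and the transition
relation is a finite union of guarded translations.

The \emph{trace} of a run is its sequence of transitions, its \emph{length}
is the length of its trace, and its \emph{height} is the largest counter
value that it contains. The machine is \emph{flattable} if there is a
bounded language that contains, whenever $c'$ is reachable from $c$, the
trace of some run from $c$ to $c'$. We put
\begin{align*}
\Delta_\M&=\{(c,c',n)\mid \text{some run from $c$ to $c'$ has length}\le n\},\\
\Theta_\M&=\{(c,c',n,N)\mid \text{some run from $c$ to $c'$ has length}\le n
\text{ and height}\le N\}.
\end{align*}

We will use the following standard observation. Fix a scheme of actions or
of transitions. In the word $u_0w_1^{t_1}u_1\cdots w_k^{t_k}u_k$, the $n$th
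letter and the sum of the first $n$ update vectors are Presburger functions
of $(t_1,\dots,t_k,n)$. Hence Presburger formulas can express that this word
is executable from a given configuration, and can describe the length, the
height and all the configurations of the resulting run.

\subsection{Adding a Clock}

\begin{definition}
Let $\Sigma=\Gamma\times\{0,\dots,r-1\}$. The \emph{clock} of a word over
$\Sigma$ is the number written in base $r$ on its last track. A reflexive
transducer $T$ over $\Sigma^2$ is \emph{clocked} if, whenever $(u,v)\in T$
and $u\ne v$, the clock of $v$ exceeds the clock of $u$ by exactly one.
\end{definition}

\begin{definition}
The \emph{clocked transducer} $T_\M$ of a machine $\M$ in base $r$ accepts
the identity, and the encodings of the pairs $((c,n),(c',n+1))$ such that
$c'=c$ or a transition leads from the configuration $c$ to $c'$.
\end{definition}

Transducers are composed on words of a fixed length, so the intermediate
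values of a run have to fit in that length. This is why we keep track of
heights.

\begin{lemma}
\label{lem-transfer}
If $\Theta_\M$ is $r$-regular, then $T_\M^*$ is regular. If $T_\M^*$ is
regular, then $\Delta_\M$ is $r$-regular.
\end{lemma}

\begin{proof}
Let $l$ be so large that the control states have numbers below $r^l$. An
encoding of length $l$ of $((c,n),(c',n'))$ belongs to $T_\M^*$ if and only
if $n\le n'$ and $(c,c',n'-n,r^l-1)\in\Theta_\M$. The number $r^l-1$ is
supplied by a track filled with the digit $r-1$, and the finitely many
shorter words do not affect regularity. For the second claim,
$(c,c',n)\in\Delta_\M$ if and only if some encoding of $((c,0),(c',n))$
belongs to $T_\M^*$, and adding or removing leading zeros preserves
regularity.
\end{proof}

\section{Extrapolating Clocked Transducers}
\label{sec-complete}

In this section, $T$ is a clocked transducer whose closure $E=T^*$ is
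regular. For a word $w$ over $\Sigma^2$, let $\delta(w)$ be the clock of its
second component minus that of the first. Then $\delta\ge0$ on $E$, and
$T^n=\{w\in E\mid\delta(w)\le n\}$. We study the languages
\[
E_k=T^{r^k}=\{w\in E\mid \delta(w)\le r^k\}.
\]
Until Theorem~\ref{thm-complete}, we assume that $\delta$ is unbounded on
$E$.

\subsection{Describing the Samples}

We have $\delta(uv)=r^{|v|}\delta(u)+\delta(v)$ and $|\delta(v)|<r^{|v|}$.
Each of the properties $\delta(u)<0$ and $\delta(u)\ge2$ is therefore
inherited by all the extensions of $u$. Let $\ell(w)$ be the number of
prefixes $u$ of $w$ with $\delta(u)\ge2$. For every prefix $u$ of $w$,
\begin{equation}
\label{eq-prefix}
\ell(u)=\max(0,\ \ell(w)-|w|+|u|).
\end{equation}
For $w\in E$, let $f(w)$ be the least $k\in\nats$ with $\delta(w)\le r^k$.
For $w\notin E$, let $f(w)=\infty$.

\begin{lemma}
There is a complete deterministic automaton with a finite set $Q$ of states
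and with weights $0$ or $1$ on its transitions, such that the run on $w$ has
total weight $\ell(w)$, and its last state $q(w)$ determines
$f(w)-\ell(w)\in\{0,1,\infty\}$.
\end{lemma}

\begin{proof}
The automaton simulates an automaton for $E$, and remembers $\delta$ as long
as it is $0$ or $1$. Let $w\in E$. If $\ell(w)=0$, then $f(w)=0$. Otherwise
write $w=uv$, where $u$ is the shortest prefix with $\delta(u)\ge2$. Then
$\delta(u)\le2r-1$ and $|v|=\ell(w)-1$, so that
$r^{\ell(w)-1}<\delta(w)<2r^{\ell(w)}$. Hence $f(w)$ is $\ell(w)$ or
$\ell(w)+1$. The first case occurs when
$(\delta(u)-r)r^{|v|}+\delta(v)\le0$. This depends only on $\delta(u)$ and
on the sign of $\delta(v)$, which a finite automaton can remember.
\end{proof}

We take all the states of $Q$ to be reachable. For $q=q(u)$, the value
$g_q(v)=f(uv)-\ell(u)$ depends only on $q$ and $v$. For $j\in\ints$, let
$L(q,j)=\{v\mid g_q(v)\le j\}$. Then
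\[
u^{-1}E_k=L(q(u),\,k-\ell(u)).
\]
The state $q$ is \emph{unbounded} if $g_q$ takes infinitely many values, and
\emph{bounded} otherwise. Since the procedure works on minimal automata, we
need to know which of the languages $L(q,j)$ coincide.

\begin{lemma}
\label{lem-shift}
There are positive integers $B$, $J$ and $p_0$ such that, for $j\ge J$, the
following hold.
\begin{enumerate}
\item If $q$ is bounded, then $L(q,j)=L(q,J)$.
\item If $q$ is unbounded, then $L(q,j)\neq\emptyset$, and
$L(q,j)=L(q',j')$ implies $|j-j'|\le B$.
\item If $q$ is unbounded, then $L(q,j)=L(q',j')$ if and only if
$L(q,j+p_0)=L(q',j'+p_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item holds for every large $J$. By Parikh's theorem, the finite
values of $g_q$ form an ultimately periodic set. So there is a $B_0$ such
that, for unbounded $q$ and large $j$, some $v\in L(q,j)$ satisfies
$g_q(v)\ge j-B_0$.

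Suppose that $L(q,j)=L(q',j')$, with $q$ unbounded and $j$ large. The
languages $L(q,j)$ form an increasing chain that is not stationary, whereas
bounded states, and indices below a given constant, provide only finitely
many languages. Thus $q'$ is unbounded and $j'$ is large too. We compare
$g_q$ and $g_{q'}$ on the common language.

A finite value $g_q(v)$ is at most $|v|+1$. Call $q$ \emph{tight} if
$g_q(v)\ge|v|-|Q|$ for all $v$. All the $L(q,j)$ are then finite. If
$q=q(u)$ is not tight, some path from $q$ with a finite value of $g_q$ has
more than $|Q|$ transitions of weight $0$. These come first on the path and
hence contain a cycle. In this case $L(q,j)$ is infinite for large $j$, and
moreover $\delta(u)\in\{0,1\}$ and $\ell(u)=0$. So either both of $q$ and
$q'$ are tight, or neither is.

If both are tight, $g_q$ and $g_{q'}$ differ by at most $|Q|+1$ on the
common language. If neither is, write $q=q(u)$ and $q'=q(u')$, and take $v$
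in the common language with $|v|>\max(j,j')$. The numbers $\delta(uv)$ and
$\delta(u'v)$ lie in $[0,r^{\max(j,j')}]$ and differ by
$(\delta(u)-\delta(u'))r^{|v|}$. Hence $\delta(u)=\delta(u')$, and
$g_q=g_{q'}$ on the common language. In both cases, a word with
$g_q(v)\ge j-B_0$ shows that $j'\ge j-B$, where $B=B_0+|Q|+1$. By symmetry,
the second item follows.

For the third item, Parikh's theorem applied to the product automaton shows
that the pairs $(g_q(v),g_{q'}(v))$ form a Presburger set, infinite values
being recorded by flags. Hence, for each $b\in[-B,B]$, the set of those
$j\in\nats$ for which $L(q,j)=L(q',j+b)$ is ultimately periodic. Let $p_0$
be a common period of these sets, and increase $J$ beyond their thresholds.
When $|j-j'|>B$, both equalities fail by the second item.
\end{proof}

\subsection{Detecting the Increment}

Let $\Pi$ be the set of all pairs $(q(u),\ell(u))$. By Parikh's theorem, we
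can choose $\lambda$ and a multiple $p$ of $p_0$ such that
\[
p>\lambda+B,\qquad\text{and}\qquad
(q,l)\in\Pi\iff(q,l+p)\in\Pi\quad\text{for all $q$ and all } l\ge\lambda .
\]
A language is \emph{high} if it equals $L(q,j)$ with $q$ unbounded and
$j\ge J$. By Lemma~\ref{lem-shift}(3), the rule
$\sigma L(q,j)=L(q,j+p)$ defines an injective map on the high languages.
The same item shows that, for every high $L$, every word $u$ and every $k$,
\begin{equation}
\label{eq-sigma}
u^{-1}E_k=L\iff u^{-1}E_{k+p}=\sigma L .
\end{equation}

For $i\ge-1$, let $k_i=J+\lambda+(i+2)p$. Let $A_i$ be the minimal automaton
of $E_{k_i}$, and let $S_i$ be its set of states. States are languages, so
forward equivalence is equality. For $i\ge0$, we put
\[
H_i=S_i\setminus S_{i+1},\qquad N_i=S_i\setminus S_{i-1},\qquad
I_i=N_i\setminus H_i,\qquad V=S_0\cap S_1 .
\]

\begin{lemma}
\label{lem-shallow}
If $u^{-1}E_{k_i}\in H_i\cup N_i$, then $q(u)$ is unbounded and
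$\ell(u)<\lambda+p$. Moreover, $H_i\subseteq N_i$.
\end{lemma}

\begin{proof}
Let $L=u^{-1}E_{k_i}$. If $\ell(u)\ge\lambda+p$, the pairs
$(q(u),\ell(u)\pm p)$ belong to $\Pi$, and so $L\in S_{i-1}\cap S_{i+1}$. If
$\ell(u)<\lambda+p$ and $q(u)$ is bounded, the same conclusion follows from
Lemma~\ref{lem-shift}(1). This proves the first claim.

If $L\in H_i$, then $\ell(u)<\lambda$, since otherwise $(q(u),\ell(u)+p)$
would witness $L\in S_{i+1}$. So $L=L(q(u),j)$ with
$j>k_i-\lambda>k_{i-1}+B$. Every member of $S_{i-1}$ has the form $L(q',j')$
with $j'\le k_{i-1}$. By Lemma~\ref{lem-shift}(2), $L\notin S_{i-1}$.
\end{proof}

\begin{proposition}
\label{prop-growing}
The sequence $A_0,A_1,\dots$ is incrementally growing. For $i\ge1$, the head
of $A_i$ is $H_i$, its increment is $I_i$, and $S_i$ is the disjoint union
of $H_i,I_i,\dots,I_1$ and $V$. Moreover, $\sigma H_i=H_{i+1}$ and
$\sigma I_i=I_{i+1}$ for $i\geq 0$.
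\end{proposition}

\begin{proof}
By Lemma~\ref{lem-shallow}, each member of $N_i$ is $L(q,j)$ with $q$
unbounded and $j\ge J+p$. It is thus high, and is the image by $\sigma$ of a
high language. By (\ref{eq-sigma}), a high language $L$ belongs to $S_h$ if
and only if $\sigma L$ belongs to $S_{h+1}$, and the two states are then
backward equivalent. This gives $\sigma H_i=H_{i+1}$ and
$\sigma I_i=I_{i+1}$.

The states of $A_i$ without a forward equivalent in $A_{i+1}$ are those of
$H_i$, and their backward equivalents form $H_{i+1}$. So $A_{i+1}$ is
incrementally larger than $A_i$, with head $H_{i+1}$. Since
$H_{i+1}\subseteq N_{i+1}$, its tail is $S_i\cap S_{i+1}$ and its increment
is $I_{i+1}$. Finally, $S_i\cap S_{i+1}$ is the disjoint union of $I_i$ and
$S_{i-1}\cap S_i$, and the partition follows by induction.
\end{proof}

The next lemma says that the transitions leaving the head and the increment
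are repeated too. These are the properties called communication stability
and communication equivalence in~\cite{LW08}.

\begin{lemma}
\label{lem-communication}
For each $L\in N_2$ and each letter $a$, one of the following holds.
\begin{enumerate}
\item The language $a^{-1}\sigma^hL$ is the same for all $h\ge0$, and is
empty or belongs to $V$.
\item We have $a^{-1}L\in N_2\cup I_1$, and
$a^{-1}\sigma^hL=\sigma^h(a^{-1}L)$ for all $h\ge0$.
\end{enumerate}
Moreover, if $L\in I_2$, then $a^{-1}L\notin H_2$.
\end{lemma}

\begin{proof}
Write $L=u^{-1}E_{k_2}$. Then $\ell(ua)\le\lambda+p$ by
Lemma~\ref{lem-shallow}, and $a^{-1}\sigma^hL=(ua)^{-1}E_{k_{2+h}}$ by
(\ref{eq-sigma}). If $q(ua)$ is bounded, then $(ua)^{-1}E_{k_i}$ is the same
for all $i\ge0$, which gives the first case. Otherwise $a^{-1}L=L(q(ua),j)$
is high, with $j\ge k_2-\lambda-p>k_0+B$. It belongs to $S_2$ but not to
$S_0$, hence to $N_2\cup I_1$, and (\ref{eq-sigma}) gives the second case.
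For the last claim, $I_2\subseteq S_3$, and $S_3$ contains the nonempty
residuals of its members.
\end{proof}

\subsection{Safety and Preciseness}

Let $C$ be the extrapolation of $A_0,A_1,A_2$. Whenever $L\in N_2$ and
$a^{-1}L\in I_1$, it has an added transition from $L$ to $\sigma(a^{-1}L)$
that reads $a$ and increases the counter by one. There are no other added
transitions.

\begin{lemma}
\label{lem-counter}
Every word of $E_{k_{2+i}}$ is accepted by $C$ with a counter value at most
$i$. Conversely, if a run of $C$ on $u$ reaches the state $L$ with counter
value $c$, then
\[
u^{-1}E_{k_{2+c}}=L\qquad\text{and}\qquad pc-B\le\ell(u)\le pc+k_2 .
\]
\end{lemma}

\begin{proof}
Map the states of $A_{2+i}$ to those of $C$ as follows. For $L\in H_2$, send
$\sigma^iL$ to $L$. For $L\in I_2$ and $0\le h\le i$, send $\sigma^hL$ to
$L$. Leave the states of $I_1\cup V=S_1\cap S_2$, a set closed under
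transitions, unchanged. Accepting states are preserved because $J\ge1$. The
initial state $E_{k_2}$ of $C$ is high because $\delta$ is unbounded, and it
lies in $N_2$ because $k_2>k_1+B$. It is thus the image of
$E_{k_{2+i}}=\sigma^iE_{k_2}$. By Lemma~\ref{lem-communication}, transitions
are sent to transitions. The exponent of $\sigma$ never increases along a
run, and it decreases whenever an added transition is used. This proves the
first claim.

The equality $u^{-1}E_{k_{2+c}}=L$ is clearly preserved by the transitions
of $A_2$. For an added transition, (\ref{eq-sigma}) and
Lemma~\ref{lem-communication} give
$(ua)^{-1}E_{k_{3+c}}=a^{-1}\sigma L=\sigma(a^{-1}L)$, as required. Since
$L$ is not empty, $\ell(u)\le k_{2+c}=pc+k_2$.

The lower bound is trivial for $c=0$. Otherwise, let $u'$ be the prefix of
$u$ that ends with the last added transition. The state reached on $u'$ is
$L(q(u'),k_2+pc-\ell(u'))$. As a member of $I_2$, it also equals some
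$L(q,j)$ with $q$ unbounded and $J\le j\le k_2$. By
Lemma~\ref{lem-shift}(2), $\ell(u)\ge\ell(u')\ge pc-B$.
\end{proof}

\begin{theorem}
\label{thm-complete}
Extrapolation succeeds on a clocked transducer $T$ if and only if $T^*$ is
regular. In this case there are $k_0$ and $p$ such that the minimal automata
of $T^{r^{k_0+ip}}$, for $i\ge0$, form an incrementally growing sequence,
and the extrapolation of the first three passes both tests, with arity $r^p$
and any sufficiently large synchronization bound.
\end{theorem}

\begin{proof}
If extrapolation succeeds, it produces an automaton for $T^*$. Conversely,
let $E=T^*$ be regular. If $\delta$ is bounded on $E$, the samples are all
equal to $E$ for large $k_0$, no transition is added, and both tests are
passed. Otherwise, Proposition~\ref{prop-growing} applies. By
Lemma~\ref{lem-counter}, $C$ accepts exactly $E$, and hence passes the
safety test.

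Let $n=r^p$, and consider an accepting run on $w$ with final counter value
$c>0$. Then $\delta(w)\le r^{k_{2+c}}$. The two components of $w$ are linked
by $\delta(w)$ steps of $T$, each of which advances the clock by one. By
cutting this chain into $n$ almost equal parts, we write $w$ as the
composition of words $w_1,\dots,w_n\in E$ with
$\lfloor\delta(w)/n\rfloor\le\delta(w_t)\le\lceil\delta(w)/n\rceil$. Each
$w_t$ belongs to $E_{k_{1+c}}$, and so has an accepting run with final
counter value at most $c-1$.

Since $\delta(w_t)\le\delta(w)\le n(\delta(w_t)+1)$, we have
$0\le f(w)-f(w_t)\le p+1$, and so $|\ell(w)-\ell(w_t)|\le p+2$. By
(\ref{eq-prefix}), the same bound holds for prefixes of $w$ and $w_t$ of
equal length. By Lemma~\ref{lem-counter}, the counters of the two runs never
differ by more than $(p+2+B+k_2)/p$.
\end{proof}

\section{Going beyond Presburger Arithmetic}
\label{sec-beyond}

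We now build machines for which $\Theta_\M$ is $r$-regular. In this section,
a \emph{power} is a number $r^j$ with $j\ge0$. We begin with the idea.

\begin{example}
Let $r=2$. With two counters, one of which serves for transfers, a machine
can perform the following moves on a number $m\ge1$, in the indicated number
of steps.
\[
\begin{array}{lll}
\textit{up} & \sU(m)\to\sU(2m) & 8m\\
\textit{down} & \sD(2m)\to\sD(m) & 8m\\
\textit{cross} & \sU(m)\to\sD(m'),\quad m<m'<2m\qquad & 2m+1\\
\textit{reset} & \sD(m)\to\sU(1) & m+1\\
\textit{jump} & \sD(1)\to\sU(m) & m+1
\end{array}
\]
Suppose that $m$ is not a power. Halving twice leads from $\sD(4m)$ to
$\sD(m)$ in $24m$ steps. It is faster to reset, to double up to the power
just below $m$, and to cross. Likewise, doubling twice leads from $\sU(m)$
to $\sU(4m)$ in $24m$ steps. It is faster to cross to the power just above
$m$, to halve down to $1$, and to jump. Shortest runs thus iterate the two
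loops only on powers, where an automaton can follow them. Nevertheless, the
shortcuts do not connect everything: $\sD(m)$ reaches $\sD(1)$ only if $m$
is a power.
\end{example}

\subsection{Building the Machine}

Let $R$ be an $r$-regular preorder on $\nats^d$, where $d\ge0$. Take an
automaton, with initial state $q_0$, that accepts all the encodings of the
pairs in $R$. Its letters are pairs $(a,b)$ of vectors of $d$ digits. Add to
it a nonaccepting state $*$, disconnected from the other states, whose only
transition is a loop labeled by $(0,0)$. Let $K=(2d+2)r^2$.

The machine $\M_R$ has two vectors $\cx,\cy$ of $d$ counters each, and two
further counters $\cm,\cz$. Its \emph{named} control states are $\sO$, $\sU$
and one state $\sD_q$ for each state $q$ of the automaton, including $*$.
The following configurations are its \emph{checkpoints}:
\begin{itemize}
\item $\sO(x)$, in which $\cx=x$ and the other counters are zero;
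\item $\sU(x,y,m)$ and $\sD_q(x,y,m)$, in which $\cx=x$, $\cy=y$,
$\cm=m\ge1$ and $\cz=0$.
\end{itemize}
We call $m$ the \emph{scale}. The machine will perform exactly the following
\emph{moves} between checkpoints, with the lengths in the last column.
\[
\begin{array}{llll}
\textit{start} & \sO(x)\to\sD_{q_0}(x,0,m) & & m\\
\textit{finish} & \sD_q(0,y,1)\to\sO(y) & q\text{ accepting} & |y|+2\\
\textit{up} & \sU(x,y,m)\to\sU(x,y,rm) & & Km\\
\textit{down} & \sD_q(x,y,rm)\to\sD_{q'}(x-ma,y+mb,m) &
 q\xrightarrow{(a,b)}q' & Km\\
\textit{cross} & \sU(x,y,m)\to\sD_q(x,y,m') & m<m'<rm & 2m+1\\
\textit{reset} & \sD_q(x,y,m)\to\sU(x-\xi,y+\eta,1) & \xi,\eta\in\nats^d &
 |\xi|+|\eta|+m+1\\
\textit{jump} & \sD_*(x,y,1)\to\sU(x,y,m) & & m+1
\end{array}
\]
It matters that the lengths of \textit{up} and \textit{down} have no
constant term, which would contribute a logarithm to the length of a run. We
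therefore spell out the implementation.

An action without tests is written as the list of its updates, such as
$\act{\cm-1,\cz+1}$, and $\act{}$ is the action that does nothing. For an
action $\alpha$, let $\bar\alpha=\act{}^{K-2}\alpha$. For a sequence
$\alpha$ of actions, $\alpha[Z]$ is the same sequence with its last action
testing $Z$, and $\alpha^+[Z]$ stands for $\alpha^*\,\alpha[Z]$. Each kind
of move has a \emph{routine}:
\[
\begin{array}{ll}
\textit{start} & \act{\cm+1}^+[\cz]\\
\textit{finish} & \act{\cm-1}[\cm,\cz,\cx]\ \
 \act{\cy_1-1,\cx_1+1}^*\cdots\act{\cy_d-1,\cx_d+1}^*\ \ \act{}[\cy]\\
\textit{up} & \overline{\act{\cm-1,\cz+1}}^{\,+}[\cm]\ \
 \act{\cz-1,\cm+r}^+[\cz]\\
\textit{down} & \overline{\act{\cm-r,\cz+1}}^{\,+}[\cm]\ \
 \act{\cz-1,\cm+1,\cx-a,\cy+b}^+[\cz]\\
\textit{cross} & \act{\cm-1,\cz+1}^+[\cm]\ \ W\ \ \act{}[\cz]\\
\textit{reset} & \act{\cx_1-1}^*\cdots\act{\cx_d-1}^*\,
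 \act{\cy_1+1}^*\cdots\act{\cy_d+1}^*\ \ \act{\cm-1}^+[\cm]\ \
 \act{\cm+1}[\cz]\\
\textit{jump} & \act{\cm-1}[\cm]\ \ \act{\cm+1}^+[\cz]
\end{array}
\]
Here $W=\beta_1^*\beta_2^*\cdots\beta_r^*\setminus(\beta_1^*\cup\beta_r^*)$,
with $\beta_i=\act{\cz-1,\cm+i}$. A word of $W$ of length $m$ adds to $\cm$
a number strictly between $m$ and $rm$, and every such number is obtained.

Each routine is a bounded regular language without the empty word. Take for
it a trim nondeterministic automaton without empty transitions, whose single
initial state has no incoming transition and whose single final state has no
outgoing one. For each instance of a move in the table, insert a fresh copy
of this automaton between the two named states concerned. This completes the
definition of $\M_R$.

Three facts can be read from the routines. From a checkpoint, their complete
executions are exactly the listed moves, with the listed lengths. The height
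of a move is attained at one of its ends. Finally, a complete execution of a
routine ends in a checkpoint, whatever the initial counter values.

\subsection{Shortening Runs}

A checkpoint is \emph{trapped} if it is $\sU(x,y,m)$ with $m$ a power, or
$\sD_q(x,y,m)$ with $m$ not a power.

\begin{lemma}
\label{lem-trap}
Every \textit{reset} ends in a trapped checkpoint. Every move from a trapped
checkpoint ends in a trapped checkpoint, and is an \textit{up}, a
\textit{down}, a \textit{cross} or a \textit{reset}.
\end{lemma}

\begin{proof}
The number $1$ is a power, $rm$ is a power if and only if $m$ is, and there
is no power strictly between a power $m$ and $rm$. The moves
\textit{finish} and \textit{jump} require scale $1$ in a state $\sD_q$.
\end{proof}

A \emph{round} is a nonempty sequence of moves from some $\sO(x)$ to some
$\sO(y)$ that does not visit $\sO$ in between.

\begin{lemma}
\label{lem-round}
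Every round from $\sO(x)$ to $\sO(y)$ consists of a \textit{start} to some
scale $r^j$, of $j$ moves \textit{down}, and of a \textit{finish}. Such a
round exists if and only if $(x,y)\in R$ and all the entries of $x$ and $y$
are below $r^j$. Its height is $r^j$, and its length is $\gamma_j+|y|$,
where $\gamma_j>0$ depends only on $j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-trap}, a round contains no \textit{reset}. It therefore
stays among the states $\sD_q$ with $q\ne*$, and its scale reaches $1$ by
exact divisions. If the letters used are
$(a_{j-1},b_{j-1}),\dots,(a_0,b_0)$, then \textit{finish} is enabled exactly
when the automaton has reached an accepting state and $x=\sum_i a_ir^i$. The
result is $y=\sum_i b_ir^i$. The length is as stated, with
$\gamma_j=r^j+K(r^j-1)/(r-1)+2$.
\end{proof}

A \emph{segment} is a single move, or a sequence of moves \textit{up} whose
scales are powers, or a sequence of moves \textit{down} whose scales are
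powers.

\begin{proposition}
\label{prop-short}
Among the runs of height at most $N$ between two given checkpoints, every
shortest one is a concatenation of at most $19$ segments.
\end{proposition}

\begin{proof}
Consider a shortest run. It is a sequence of moves. None of the replacements
below increases the height.

\emph{(a) There are no two consecutive moves \textit{down} at scales that
are not powers.} Such moves lead from scale $r^2m$ to scale $m$ in
$K(r+1)m\ge3Km$ steps. They decrease $\cx$ and increase $\cy$ by a total of
at most $2d(r^2-1)m$. Let $\mu$ be the power with $\mu<m<r\mu$. We can
instead make the same change to $\cx$ and $\cy$ by a \textit{reset}, go
\textit{up} from $1$ to $\mu$, and \textit{cross} to the required
checkpoint. The length is at most
\[
\bigl(2d(r^2-1)m+r^2m+1\bigr)+K\frac{\mu-1}{r-1}+(2\mu+1)
<Km+(2dr^2+r^2+2)m\le2Km .
\]

\emph{(b) There are no two consecutive moves \textit{up} at scales that are
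not powers.} Such moves lead from scale $m$ to scale $r^2m$ in at least
$3Km$ steps. Let $\mu$ be the power with $m<\mu<rm$. We can instead
\textit{cross} to $\sD_*$ at scale $\mu$, go \textit{down} to scale $1$, and
\textit{jump} to scale $r^2m$. This leaves $\cx$ and $\cy$ unchanged, and
the length is
\[
(2m+1)+K\frac{\mu-1}{r-1}+(r^2m+1)<2Km+(r^2+4)m\le3Km .
\]

\emph{(c) There is at most one \textit{reset}.} After a \textit{reset}, only
the four moves of Lemma~\ref{lem-trap} occur. None of them increases $\cx$
or decreases $\cy$, and each is longer than the total change that it makes
to these counters. The part of the run that begins with one \textit{reset}
and ends with a later one could thus be replaced by a single, shorter
\textit{reset}.

\emph{(d) There is at most one \textit{jump}.} By Lemma~\ref{lem-trap},
there is no \textit{reset} between two successive occurrences of
\textit{jump}. Without it, $\sD_*$ cannot be reached from a state $\sD_q$
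with $q\ne*$. The moves in between are therefore moves \textit{up}, a
\textit{cross} to $\sD_*$, and moves \textit{down} in $\sD_*$. These do not
change $\cx$ or $\cy$. Both occurrences would start from the same
checkpoint, which is impossible in a shortest run.

\emph{(e) There are at most three moves \textit{cross}.} Each of them leaves
$\sU$, and only \textit{reset} and \textit{jump} return to it.

\emph{(f) There are at most two visits to $\sO$.} Otherwise the run contains
consecutive rounds from $\sO(x)$ to $\sO(x')$ and from $\sO(x')$ to
$\sO(x'')$, with exponents $j$ and $j'$. Since $R$ is transitive,
Lemma~\ref{lem-round} provides a round from $\sO(x)$ to $\sO(x'')$ with
exponent $\max(j,j')$. Its length $\gamma_{\max(j,j')}+|x''|$ is less than
$\gamma_j+\gamma_{j'}+|x'|+|x''|$. In particular, \textit{start} and
\textit{finish} occur at most twice each.

By (c)--(f), at most nine moves are neither \textit{up} nor \textit{down}.
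The others form at most ten blocks, each consisting of moves of one kind.
Within a block, either all the scales are powers or none is. By (a) and (b),
each block is a segment.
\end{proof}

\begin{proposition}
\label{prop-regular}
The set $\Theta_{\M_R}$ is $r$-regular.
\end{proposition}

\begin{proof}
Call \emph{piece} a run that stays within one execution of a routine. The
action sequences of the pieces between two given control states form a
bounded regular language. So the relation between the ends, the length and
the height of a piece is Presburger. This covers single moves.

A sequence of moves \textit{up} from a power $m$ to a power $m'$ leaves
$\cx$ and $\cy$ unchanged and has length $K(m'-m)/(r-1)$. For powers
$m>m'$, a sequence of moves \textit{down} leads from $\sD_q(x,y,m)$ to
$\sD_{q'}(x',y',m')$ exactly when two conditions hold: the entries of $x-x'$
and $y'-y$ are multiples of $m'$ in $[0,m)$, and their digits of weights
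$m/r,\dots,m'$ label a path from $q$ to $q'$. A finite automaton checks
this, since $m$ and $m'$ mark the relevant positions. The length is
$K(m-m')/(r-1)$. In both cases, the height is attained at an end. The
relation between the ends, the length and the height of a segment is thus
$r$-regular.

From an arbitrary configuration, a run needs at most one piece to reach a
named state, and at most one more to reach a checkpoint. After its last
checkpoint, it consists of at most one piece. By
Proposition~\ref{prop-short}, $(c,c',n,N)\in\Theta_{\M_R}$ if and only if
$c$ and $c'$ are linked by at most $22$ pieces and segments, of total length
at most $n$ and of heights at most $N$. This is a first-order condition over
$r$-regular relations.
\end{proof}

\subsection{The Relations that can be Obtained}

A machine with at least $d$ counters \emph{realizes} a relation $R$ on
$\nats^d$ if it has a control state $s$ such that $(x,y)\in R$ exactly when
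$(s,(y,0,\dots,0))$ is reachable from $(s,(x,0,\dots,0))$. The preceding
propositions combine into the main theorem.

\begin{theorem}
\label{thm-main}
Let $r\ge2$ and $d\geq 0$. For a relation $R$ on $\nats^d$, the following
are equivalent.
\begin{enumerate}
\item The relation $R$ is an $r$-regular preorder.
\item The relation $R$ is realized by a counter machine $\M$ such that
extrapolation succeeds on $T_\M$ in base $r$.
\end{enumerate}
The machine can be chosen with $2d+2$ counters, not counting the clock.
\end{theorem}

\begin{proof}
If $R$ is an $r$-regular preorder, then $\M_R$ realizes $R$ at $\sO$ by
Lemma~\ref{lem-round}. Extrapolation succeeds by
Proposition~\ref{prop-regular}, Lemma~\ref{lem-transfer} and
Theorem~\ref{thm-complete}. Conversely, a realized relation is a preorder
and is first-order definable from $\Delta_\M$. If extrapolation succeeds,
$\Delta_\M$ is $r$-regular by Lemma~\ref{lem-transfer}.
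\end{proof}

\begin{corollary}
\label{cor-two}
For each $r\ge2$, there is a machine $\M$ with two counters that has the
following properties.
\begin{enumerate}
\item Extrapolation succeeds on $T_\M$ in base $r$.
\item The reachability relation of $\M$ is not Presburger, and extrapolation
fails on $T_\M$ in every base that is multiplicatively independent of $r$.
\item There are configurations $c$ and $c'$ such that $c'$ is not reachable
from $c$, although every Presburger set that contains $c$ and is closed
under transitions contains $c'$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\M_R$ with $d=0$. If $m$ is a power, $\sD_*(m)$ reaches $\sD_*(1)$.
Otherwise it is trapped and does not. The powers do not form an ultimately
periodic set, so Cobham's theorem and Lemma~\ref{lem-transfer} give the
second item. For the third, let $c=\sU(1)$, which is trapped, and
$c'=\sD_*(1)$. A set that is closed under transitions and contains $c$
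contains $\sU(m)$ for every power $m$. If it avoids $c'$, it contains no
other checkpoint $\sU(m)$, since those can \textit{cross} to $\sD_*$ at a
power. Such a set is not Presburger.
\end{proof}

Both counters of this machine are tested, and this is necessary. Leroux and
Sutre proved that a two-counter machine in which only one counter is tested
is flattable, and hence has a Presburger reachability
relation~\cite[Theorem~6]{LS20}.

\section{Flattening Deterministic Machines}
\label{sec-det}

In this section, $\M$ is deterministic. A run is \emph{simple} if no
configuration occurs twice in it. By determinism, the simple runs are
exactly the shortest runs between their ends. Let $\LL$ be the set of their
traces. It is closed under taking factors. Our aim is to show that $\LL$ is
bounded when $\Delta_\M$ is $r$-regular.

\subsection{Counting Breaks}

\begin{definition}
Let $P\ge1$. A \emph{$P$-break} of a word $\tau_0\tau_1\cdots\tau_{l-1}$ is
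a position $n<l-P$ such that $\tau_n\ne\tau_{n+P}$.
\end{definition}

A word with at most $b$ $P$-breaks is a product of at most $b+1$ words of
period $P$, as one sees by cutting after each break. For fixed $P$ and $b$,
these words are thus covered by finitely many schemes and form a bounded
language. Conversely, if $P$ is a common multiple of the lengths of the
nonempty words $w_i$, a word of $w_1^*\cdots w_k^*$ has at most $kP$
$P$-breaks.

In the next lemma, the point is that $s$ does not depend on $b$.

\begin{lemma}
\label{lem-gaps}
Assume that $\Delta_\M$ is $r$-regular. For each $P$ there is an $s\geq 1$
such that, for each $b$, there is a $G$ with the following property. If
$n_1<\dots<n_b$ are consecutive $P$-breaks of a word of $\LL$, then fewer
than $s$ of the gaps $n_{i+1}-n_i$ exceed $G$.
\end{lemma}

\begin{proof}
Let $X$ be the set of pairs $(c,n)$ such that there is a simple run of
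length $n+P+1$ from $c$, and $n$ is a $P$-break of its trace. A simple run
of length $l$ leads from $c$ to $c'$ exactly when $l$ is the least number
with $(c,c',l)\in\Delta_\M$, and the transition enabled at $c'$ is a
Presburger function of $c'$. Hence $X$ is $r$-regular. Let $s$ be the number
of states of a complete deterministic automaton for $X$.

Let $Y$ be the set of tuples $(c,n_1,\dots,n_b)$ such that $n_1<\dots<n_b$
are the $b$ smallest numbers $n$ with $(c,n)\in X$. As $\LL$ is closed under
taking factors, it suffices to consider these tuples. Such a tuple is
characterized by the existence of a simple run from $c$, of length
$n_b+P+1$, whose $P$-breaks are exactly the $n_i$. The trace of this run
belongs to one of finitely many schemes. So $Y$ is Presburger, and is a
finite union of linear sets.

Consider one of them. Let $(c,n_1,\dots,n_b)$ be its base and
$(v,\nu_1,\dots,\nu_b)$ the sum of its periods. The last $b$ coordinates of
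every period are nondecreasing, since those of every element of $Y$ are
increasing. Hence, if $\nu_i=\nu_{i+1}$, the $i$th gap is constant on the
linear set. We show that the $\nu_i$ take at most $s$ values. The lemma then
follows by taking $G$ above the finitely many constant gaps.

Choose $t_0>n_b$, then $h$ with $r^h>n_b+\nu_bt_0$, and let $t=r^h+t_0$. The
$b$ smallest numbers $n$ with $(c+tv,n)\in X$ are
\[
n_i'=\nu_ir^h+(n_i+\nu_it_0),\qquad 1\le i\le b,
\]
and the term in parentheses is below $r^h$. Encode the pairs $(c+tv,n_i')$
by words of a common length, at least $h$. If the $\nu_i$ take more than $s$
values, there are $i$ and $j$ with $\nu_i<\nu_j$ for which the automaton of
$X$ is in the same state before reading the last $h$ letters. Exchanging
these letters shows that $(c+tv,n)\in X$ for
\[
n=\nu_ir^h+(n_j+\nu_jt_0).
\]
Since $n<n_j'$, we have $n=n_l'$ for some $l$. Comparing quotients and
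remainders modulo $r^h$ gives $\nu_l=\nu_i$ and
$n_l-n_j=(\nu_j-\nu_i)t_0>n_b$, which is impossible.
\end{proof}

\subsection{Induction on the Tested Counters}

\begin{proposition}
\label{prop-bounded}
If $\Delta_\M$ is $r$-regular, then $\LL$ is bounded.
\end{proposition}

\begin{proof}
Let $Z$ be a set of counters. A \emph{$Z$-transition} is one that tests only
counters in $Z$, and $\LL_Z$ is the set of words of $\LL$ made of
$Z$-transitions. We prove that $\LL_Z$ is bounded by induction on the size
of $Z$.

The \emph{view} of a configuration consists of its control state and the
values of the counters in $Z$. If two $Z$-transitions are enabled in two
configurations with the same view, both are enabled in a configuration with
this view and very large values elsewhere, so they are equal. Along a run of
$Z$-transitions, the current view therefore determines the next transition
and the next view.

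We claim that there are $P$, $b$ and a finite set $\Phi$ of views with the
following property: in a simple run with trace in $\LL_Z$, among any $b$
consecutive $P$-breaks, there is one at which the view belongs to $\Phi$. If
$Z$ is empty, there are finitely many views and the claim is trivial.
Otherwise, by induction, there are $P$ and $b_0$ such that every word of
every $\LL_{Z\setminus\{i\}}$, with $i\in Z$, has at most $b_0$ $P$-breaks.
Take $s$ from Lemma~\ref{lem-gaps}, let $b=s(b_0+1)$, and take the
corresponding $G$.

Divide $b$ consecutive breaks into $s$ groups of $b_0+1$ consecutive ones.
In some group, all the gaps are at most $G$. The first break of this group
starts a factor of length at most $b_0G+P+1$ that has $b_0+1$ breaks. This
factor belongs to no $\LL_{Z\setminus\{i\}}$, so it tests every counter in
$Z$. When it starts, each of these counters is thus at most
$\kappa(b_0G+P+1)$, where $\kappa$ bounds the absolute values of the updates
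of $\M$. There are finitely many such views, which proves the claim.

Consider now a simple run with trace in $\LL_Z$. If no view of $\Phi$ occurs
twice in it, the trace has fewer than $b(|\Phi|+1)$ $P$-breaks. Otherwise,
let $\varphi$ be the first view of $\Phi$ to occur a second time. Up to the
first occurrence of $\varphi$, the same bound applies. From there on, the
trace is a prefix of a power of the word $w_\varphi$ read between the two
occurrences, and this word depends only on $\varphi$. Thus $\LL_Z$ is
included in a finite union of products of bounded languages.
\end{proof}

\begin{theorem}
\label{thm-det}
For a deterministic counter machine $\M$, the following are equivalent.
\begin{enumerate}
\item Extrapolation succeeds on $T_\M$ in some base.
\item The set $\Delta_\M$ is $r$-regular for some $r\ge2$.
\item The machine $\M$ is flattable.
\item The set $\Delta_\M$ is Presburger.
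\item Extrapolation succeeds on $T_\M$ in every base.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem-transfer} shows that (1) implies (2), and
Proposition~\ref{prop-bounded} that (2) implies (3). Assume (3). By
determinism, the simple run from $c$ to $c'$ is a prefix of every run from
$c$ to $c'$. It thus minimizes both length and height, and its trace is a
prefix of a word of a fixed bounded language. Hence $\Theta_\M$ is
Presburger. This gives (4), and it gives (5) by Lemma~\ref{lem-transfer} and
Theorem~\ref{thm-complete}. Finally, (4) implies (2) and (5) implies (1).
\end{proof}

\section{A Brief Comparison with Earlier Work}
\label{sec-comparison}

The procedure studied here, including exponential sampling and the
counter-based preciseness test, is due to Boigelot, Legay and
Wolper~\cite{BLW03,LW08}, and builds on the widening of
\cite{BJNT00,Tou01}. The idea of adding a step count is taken from
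\cite[Section~9]{LW08}, where it is credited to Legay's thesis. The
conclusion of \cite{LW08} asks for a class of systems on which a safe and
precise extrapolation can always be computed. Theorem~\ref{thm-complete}
provides one. That well-foundedness or witness information allows a
candidate fixpoint to be checked is an older observation
\cite{BJNT00,VSVA04}, and Vardhan et al.\ turn it into a learning procedure.
The content of our theorem is that increment detection itself finds the
closure.

On the side of specific techniques, Presburger closures are known for
several classes of loops~\cite{CJ98,FL02,BIK10}, and Bardin et
al.~\cite{BFLS05} identified flattability as the condition under which
composing accelerated loops suffices. Boigelot~\cite{Boi03} characterized
the linear transformations whose iteration preserves regular \emph{sets} of
vectors. This produces non-Presburger sets, but does not require the closure
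to be regular as a relation. Recent work learns transitive relations in
linear arithmetic in order to prove safety~\cite{FG25}. By
Corollary~\ref{cor-two}, no method whose proofs amount to Presburger
inductive invariants subsumes extrapolation.

Multiplication and division by transfers between two counters go back to
Minsky~\cite{Min67}, and underlie the non-Presburger reachability set of
Hopcroft and Pansiot~\cite{HP79}. Our routines for \textit{up} and
\textit{down} are of this classical kind. We are not aware of an earlier use
of mutual shortcuts to make all the distances of such a machine regular.

The closest relative of Theorem~\ref{thm-det} that we know is Leroux's
theorem that a vector addition system with a Presburger reachability set is
flattable from its initial configuration~\cite{Ler13}. That theorem allows
nondeterminism but no zero tests. Ours allows zero tests, requires
determinism, and assumes regularity of the distances. Dhiman and
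Pandey~\cite{DP26} use Cobham's theorem to study the non-regularity of
reachability for a particular family of Collatz-like maps.

\section{Conclusion and Future Work}
\label{sec-conclusion}

We have located the limit of extrapolation on clocked counter machines. The
procedure succeeds whenever the clocked closure is regular. With
nondeterminism, this covers machines realizing every regular preorder, and
two tested counters are enough to leave Presburger arithmetic. Without
nondeterminism, it covers exactly the flattable machines.

Several questions remain. Our proofs let the arity and the synchronization
bound depend on the transducer, and say nothing about the fixed values used
in the experiments of~\cite{LW08}. It would be useful to know how large they
have to be. Theorem~\ref{thm-det} concerns guarded translations, and we do
not know whether regular distances must be Presburger for every Presburger
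transition function. Finally, all our results are about finite words. One
may ask whether shortcuts can also hide the repeated scaling of a real
variable, and so lead extrapolation from a linear relation over the reals to
an $\omega$-regular closure that no deterministic weak automaton accepts.

\end{document}
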